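# Downward Virtual Events and the Variational Gap of Deep Neyman-Scott Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for deep Neyman-Scott processes (DNSPs) draws the hidden layers one at a time, each as a Poisson process, starting next to the data and moving upward. In this paper, we ask how close such an approximation can get to the posterior when its intensities are unrestricted, and whether the order of the layers matters. With $L$ hidden layers, exactly one of the $L!$ orders has an expected inclusive Kullback–Leibler divergence per observed event that is bounded over all networks. It is the downward order, and the best bound is $L$ nats. We give a one-pass algorithm that meets this bound without training. For the upward order, the divergence per event of every deep network with Gamma or Weibull kernels grows logarithmically as its clusters become sparse, and we identify the leading constant. Moreover, downward approximations that are themselves Neyman-Scott processes have a bounded gap if and only if $L\le2$.

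**Keywords:** variational inference, point processes, hierarchical model, branching processes, Neyman-Scott processes

## 1. Introduction

The posterior of a hierarchical model is usually approximated layer by layer, so a direction has to be chosen. Early recognition networks run from the data upward (Hinton et al., 1995), while later work reports better results from the top downward (Sønderby et al., 2016; Child, 2021). Criteria based on conditional independence (Webb et al., 2018) cannot separate these choices for a chain of layers, because its posterior is Markov in both directions.

Neyman-Scott processes (NSPs) (Neyman and Scott, 1958) are hierarchical models whose layers are point processes. Hong and Shelton (2022, 2023) and Hong et al. (2024) develop deep NSPs (DNSPs) and approximate their posteriors with virtual point processes (VPPs). VPPs are Poisson layers generated upward and trained with the inclusive Kullback–Leibler (KL) divergence. Their experiments show that self-attention fits the posterior intensity better than a sum of kernels. This raises the question of how much error would remain with a perfect encoder.

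Most other work on the hidden events of cluster processes uses Markov chain Monte Carlo with one hidden layer (*e.g.*, Møller and Waagepetersen, 2003; Wang et al., 2023; van Lieshout and Lu, 2026). The closest results on Poisson approximation come from target tracking. Mahler (2003) shows that the best Poisson approximation in inclusive KL divergence matches the intensity, and builds the probability hypothesis density (PHD) filter on this fact. Williams (2012) computes the loss for a single Bernoulli target, which is at most one nat. We know of no bound for a deep network, where the hidden layers are already clustered under the prior.

We determine the worst-case error per observed event for every order and every depth. It is $L$ nats for the downward order and infinite for all the others. The upper bound does not involve the kernels, the widths, or the number of hidden events. It comes from an explicit branching process in which each virtual event remembers its ancestors. With one hidden layer the construction is a PHD-type recursion, and our contribution concerns $L\ge2$.

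Section 2 recalls the model, and Section 3 states the main theorem. Section 4 gives the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Deep Neyman-Scott Processes

We use the model of Hong et al. (2024). An event of layer $\ell\in\{0,\dots,L\}$ is a time and a type, that is, a point of $S_\ell=[0,T]\times\{1,\dots,K_\ell\}$. Integrals over $S_\ell$ include the sum over types.

**Generative Mechanism** The top layer $\mathbf z_L$ is Poisson with rate $\mu_k>0$ for type $k$. Each event $u=(t,i)$ of layer $\ell\ge1$ independently produces Poisson children $v=(t',k)$ in layer $\ell-1$ with intensity
$$\phi(u,v)=\phi_{(\ell,i)\to(\ell-1,k)}(t'-t).$$
The kernels are bounded, nonnegative, and zero on $(-\infty,0]$. We observe $\mathbf x=\mathbf z_0$, which has $n$ events, and $\mathbf z=(\mathbf z_1,\dots,\mathbf z_L)$ is hidden. We write $P$ and $\mathbb E$ for the law and expectation under the model, and assume $\mathbb En>0$.

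**Density** Densities are taken *w.r.t.* $d\mathbf x=\sum_n dx_1\cdots dx_n/n!$. Thus
$$f(\mathbf x\mid\mathbf z)=\exp\Big(-\int_{S_0}\Lambda_{\mathbf z}(y)\,dy\Big)\prod_{i=1}^n\Lambda_{\mathbf z}(x_i),\qquad \Lambda_{\mathbf z}(y)=\sum_{u\in\mathbf z_1}\phi(u,y),$$
and $f(\mathbf x)$ is the marginal density.

## 3. Virtual Point Processes

**Definition 1 (VPPs of order $\sigma$)** *Let $\sigma$ be a permutation of $1,\dots,L$, and let $Y_j=(\mathbf x,\mathbf z_{\sigma_1},\dots,\mathbf z_{\sigma_{j-1}})$. The family $\mathcal Q_\sigma$ consists of the laws $Q(d\mathbf z\mid\mathbf x)$ under which $\mathbf z_{\sigma_j}$ is Poisson given $Y_j$ for every $j$. Its mean measure may be any finite measure depending measurably on $Y_j$.*

**Example 1 (upward VPPs)** The order $(1,\dots,L)$ gives $\mathcal Q_\uparrow$. It contains the upward Neyman-Scott processes (UNSPs) and upward self-attention processes (USAPs) of Hong et al. (2024), with encoders of any size.

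**Example 2 (downward VPPs)** The order $(L,\dots,1)$ gives $\mathcal Q_\downarrow$.

**Example 3 (downward NSPs)** The subfamily $\mathcal Q_{\rm NSP}\subseteq\mathcal Q_\downarrow$ has intensities
$$b_\ell(v;\mathbf x)+\sum_{u\in\mathbf z_{\ell+1}}q_\ell(u,v;\mathbf x),$$
with an empty sum at the top. Its members are DNSPs with base rates and kernels that depend freely on the data.

We measure each family by its approximation gap (Cremer et al., 2018), taken in the inclusive direction.

**Definition 2 (variational gap)** *For a family $\mathcal Q$, let*
$$\Gamma(\mathcal Q)=\inf_{Q\in\mathcal Q}\mathbb E\,\mathrm{KL}\big(P(\cdot\mid\mathbf x)\,\|\,Q(\cdot\mid\mathbf x)\big),\qquad \kappa_L(\mathcal Q)=\sup\frac{\Gamma(\mathcal Q)}{\mathbb En}.$$
*The supremum is over all DNSPs with $L$ hidden layers, including their widths, kernels, rates, and $T$.*

**Theorem 3** *For every $L\ge1$,*
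$$\kappa_L(\mathcal Q_\sigma)=\begin{cases}L&\text{if }\sigma=(L,\dots,1),\\ \infty&\text{otherwise,}\end{cases}\qquad\quad \kappa_L(\mathcal Q_{\rm NSP})=\begin{cases}L&\text{if }L\le2,\\ \infty&\text{if }L\ge3.\end{cases}$$

The upper bounds are Corollary 7, and the lower bounds are Propositions 10, 11, and 12. The lower bounds use only exponential kernels, which are both Gamma and Weibull kernels.

## 4. Inference

We construct an approximation that dominates the posterior up to an explicit factor.

### 4.1 Virtual Events with Lineages

A *lineage* of level $\ell$ is a list $a=(u_L,\dots,u_\ell)$ ending in a hidden event $u_\ell$ and recording its ancestors. The empty list $\emptyset$ is the root and has level $L+1$. We write $a^-$ for the parent of $a$, and $av$ for $a$ extended by $v$.

Suppose each lineage $a$ of level at least 2 has an offspring intensity $q(a,v)$, with $\sup_a\int q(a,v)\,dv<\infty$. Drawing independent Poisson offspring from the root downward gives a law $Q_q$ on finite forests. The prior is such a law once parents are recorded. In this section, $\mathbf z$ denotes the forest, and $\prod_{a\in\mathbf z}$ runs over its lineages other than the root.

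**Lemma 4 (tilting)** *Let $h$ be a bounded positive function on lineages. Put $W(a)=h(a)$ at level 1 and*
$$W(a)=h(a)\exp\int q(a,v)\,(W(av)-1)\,dv$$
*at levels $2,\dots,L$. Let $\zeta=\exp\int q(\emptyset,v)(W(v)-1)\,dv$ and $q'(a,v)=q(a,v)W(av)$. Then*
$$\prod_{a\in\mathbf z}h(a)\;Q_q(d\mathbf z)=\zeta\,Q_{q'}(d\mathbf z).$$

### 4.2 Updates

**Update 1: Silence.** When nothing is observed during $(s,t)$, we tilt by
$$h(a)=\exp\Big(-\sum_k\int_s^t\phi(u_1,(\tau,k))\,d\tau\Big)$$
at level 1, and by $h=1$ above it. This is Bayes' rule, with no approximation.

**Update 2: Event.** For $y\in S_0$, let $m(a)=\phi(u_1,y)$ at level 1 and $m(a)=\int q(a,v)m(av)\,dv$ above it. The predicted intensity is
$$\lambda(y)=m(\emptyset)=\mathbb E_{Q_q}\Lambda_{\mathbf z}(y).$$
Suppose $y$ is observed. If $\lambda(y)=0$, we leave $q$ unchanged. Otherwise we set $M(\emptyset)=e^{L-1}\lambda(y)$ and tilt by
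$$
\begin{aligned}
h(a)&=\frac{M(a)}{M(a^-)},\quad M(a)=\max\{M(a^-),\,e^{\ell-2}m(a)\}&&\text{at levels }2\le\ell\le L,\\
h(a)&=1+\frac{m(a)}{M(a^-)}&&\text{at level }1.
\end{aligned}\tag{1}
$$

If an ancestor would explain $y$ very well, the running maximum rewards that ancestor once and weakens the tilt on its descendants. Otherwise their rewards would multiply, and $\zeta$ could be arbitrarily large.

Bounding a sum by a tilted product is in the spirit of capacity bounds for polynomials (Gurvits, 2008). Indexing variables by root paths is familiar from relaxations of Steiner tree problems (Rothvoß, 2011).

**Lemma 5** *The event update satisfies $\Lambda_{\mathbf z}(y)\,Q_q(d\mathbf z)\le e^L\lambda(y)\,Q_{q'}(d\mathbf z)$.*

**Algorithm 1** Downward inference for DNSPs

**Input:** the model and events $x_1,\dots,x_n$ at times $t_1<\dots<t_n$.
**Initialization:** the offspring intensities $q$ of the prior, and $t_0=0$.

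1. For $i=1,\dots,n$, apply the silence update on $(t_{i-1},t_i)$ and then the event update at $x_i$.
2. Apply the silence update on $(t_n,T)$.

**Output:** $Q_{\mathbf x}=Q_q$.

### 4.3 Accuracy

Let $\lambda(t,k)$ be the predicted intensity after the data on $[0,t)$ have been processed, and let
$$g(\mathbf x)=\exp\Big(-\int_{S_0}\lambda(y)\,dy\Big)\prod_{i=1}^n\lambda(x_i),\qquad \Delta(\mathbf x)=\log\operatorname*{ess\,sup}\frac{dP(\cdot\mid\mathbf x)}{dQ_{\mathbf x}}.$$
Notice that $\mathrm{KL}(P(\cdot\mid\mathbf x)\,\|\,Q_{\mathbf x})\le\Delta(\mathbf x)$.

**Theorem 6** *For every DNSP, $\int g(\mathbf x)\,d\mathbf x\le1$ and*
$$f(\mathbf x\mid\mathbf z)\,P(d\mathbf z)\le e^{Ln}g(\mathbf x)\,Q_{\mathbf x}(d\mathbf z).\tag{2}$$
*Consequently $\mathbb E\,e^{\Delta(\mathbf x)-Ln}\le1$. In particular, $\mathbb E\Delta\le L\,\mathbb En$, and $\Delta\le Ln+\log(1/\delta)$ with probability at least $1-\delta$.*

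Lineages can be discarded if the encoder may read the whole layer above.

**Corollary 7** *Every DNSP satisfies $\Gamma(\mathcal Q_\downarrow)\le L\,\mathbb En$. If $L\le2$, then also $\Gamma(\mathcal Q_{\rm NSP})\le L\,\mathbb En$.*

Appendix A proves the results of this section.

**Remark 8** *Consider the Metropolis–Hastings sampler that proposes to replace the real forest by a virtual forest from $Q_{\mathbf x}$. If an independent proposal dominates $c$ times the target, the total variation distance after $j$ steps is at most $(1-c)^j$ (Mengersen and Tweedie, 1996, Theorem 2.1). By Equation 2 and Markov's inequality, $c=\delta e^{-Ln}$ is valid with probability at least $1-\delta$ over the data.*

## 5. Lower Bounds

### 5.1 Upward VPPs

The upward order fails in the ordinary regime of well-separated clusters. Fix a network whose kernels satisfy $\int_0^\infty(1+t)\phi(t)\,dt<\infty$, as all bounded Gamma and Weibull kernels do.

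Let $\mathbb E_k$ refer to the family tree of one top event of type $k$, with no truncation in time. Let $N_\ell$ be its number of events in layer $\ell$. Put $R_\sigma=0$ if $N_0>0$. Otherwise put $R_\sigma=N_{\sigma_j}-1$, where $j$ is the first index with $N_{\sigma_j}>0$. Define
$$c_\sigma=\sum_k\mu_k\,\mathbb E_kR_\sigma,\qquad \nu=\sum_k\mu_k\,\mathbb E_kN_0>0.$$

**Theorem 9** *Replace the top rates by $\varepsilon\mu_k$. As $\varepsilon\to0$ and $T\to\infty$, at any relative speed,*
$$\frac{\Gamma(\mathcal Q_\sigma)}{\mathbb En}=\Big(\frac{c_\sigma}{\nu}+o(1)\Big)\log\frac1\varepsilon.$$
*Moreover, $c_\sigma>0$ if and only if $\sigma_1\ne L$. In particular, $c_\uparrow>0$ whenever $L\ge2$.*

The data do not locate a tree that has no observed events. When the approximation first meets such a tree, a Poisson layer must locate each of its events separately, whereas the model locates the tree once. Appendix B turns this count into matching upper and lower bounds.

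**Example 4** Take $L=2$ with one type per layer, and let $p_\ell$ be the mean number of children of an event in layer $\ell$. With $a=p_2e^{-p_1}$,
$$\frac{c_\uparrow}{\nu}=\frac{e^{-p_2}}{p_1p_2}\sum_{j\ge2}(j-1)\frac{a^j}{j!}=\frac{e^{-p_2}\,(1-(1-a)e^a)}{p_1p_2}.$$

### 5.2 Other Orders

Starting at the top is not enough. One inversion anywhere makes the gap unbounded.

**Proposition 10** *If $\sigma\ne(L,\dots,1)$, there are networks with one type per layer, at most one expected event per layer, and arbitrarily large $\Gamma(\mathcal Q_\sigma)$.*

The proof is in Appendix B.

### 5.3 Downward NSPs

A hidden event that is alone may have to explain an observation by itself. The same event in a crowd should explain it only rarely. An additive intensity cannot tell these situations apart.

**Proposition 11** *If $L\ge3$, then $\kappa_L(\mathcal Q_{\rm NSP})=\infty$, even for networks of width at most two.*

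The proof is in Appendix C.

### 5.4 Sharpness of Theorem 6

The constant $L$ cannot be lowered, even for long sequences. The average over the data also cannot be dropped.

**Proposition 12** *For every $L$ and $\nu>0$, there is a sequence of networks with one type per layer such that $\mathbb En\to\nu$ and $\liminf\Gamma(\mathcal Q_\downarrow)\ge L\nu-\log2$. The same bound holds for the family of all data-dependent laws $Q_q$.*

**Proposition 13** *There are networks with $L=1$ and sequences $\mathbf x$ with $f(\mathbf x)>0$ and $n\to\infty$ such that every Poisson law $Q$ satisfies $\mathrm{KL}(P(\cdot\mid\mathbf x)\,\|\,Q)\ge(1-o(1))\,n\log n$.*

Both proofs are in Appendix D.

## 6. Conclusion

We have determined the worst-case variational gap of layerwise Poisson approximations to DNSP posteriors. Downward VPPs lose at most one nat per layer per observed event, and this is optimal. No other order has a uniform bound, however expressive its encoder. From three hidden layers on, additive intensities are also insufficient, while ancestry or access to the whole layer above is enough.

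Our results concern the inclusive KL objective and do not rank methods by prediction error. Algorithm 1 also uses integrals nested $L$ deep. On a grid of $d$ points per layer, one update costs $O(d^L)$ operations, and we have not analyzed the quadrature error. Whether a uniform guarantee is possible at a cost polynomial in the depth remains open.

## Appendix A. Downward Inference

Throughout the appendices, we use the chain rule and data processing for KL divergence, as well as
$$\mathrm{KL}(P\,\|\,Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F\tag{3}$$
for nonnegative or $P$-integrable $F$ with $\mathbb E_Qe^F<\infty$ (Dupuis and Ellis, 1997).

If $P$ is a point process with finite mean measure $\rho$, then $\mathrm{KL}(P\,\|\,\mathrm{Poisson}(\rho'))$ is minimized at $\rho'=\rho$ (Mahler, 2003). Hence
$$\Gamma(\mathcal Q_\sigma)=\sum_{j=1}^L\mathbb E\,\mathrm{KL}\big(P(d\mathbf z_{\sigma_j}\mid Y_j)\,\|\,\mathrm{Poisson}(\rho_j)\big),\tag{4}$$
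where $\rho_j$ is the conditional mean measure of $\mathbf z_{\sigma_j}$ given $Y_j$.

We also use the Mecke formula: $\mathbb E\sum_{v\in Z}F(v,Z)=\int\mathbb EF(v,Z\cup\{v\})\,\rho(dv)$ for $Z\sim\mathrm{Poisson}(\rho)$ and $F\ge0$ (Last and Penrose, 2017, Theorem 4.1).

**Proof of Lemma 4** The function $W$ is bounded, so $q'$ is admissible. Multiplying the Poisson likelihood ratios of all offspring sets gives
$$\frac{dQ_{q'}}{dQ_q}(\mathbf z)=\frac1\zeta\prod_{a\in\mathbf z}W(a)\prod_{\substack{a\in\mathbf z\\ \text{level}\ge2}}\exp\Big(-\int q(a,v)(W(av)-1)\,dv\Big)=\frac1\zeta\prod_{a\in\mathbf z}h(a).\qquad\blacksquare$$

**Proof of Lemma 5** If $\lambda(y)=0$, both sides vanish. Otherwise $m$ is bounded and $M\ge M(\emptyset)>0$, so $h$ is bounded.

*Step 1.* For $a\in\mathbf z$, let $H_a$ be the product of $h$ over $a$ and its descendants. Let $\Lambda_a$ be the contribution of this subtree to $\Lambda_{\mathbf z}(y)$. We claim
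$$H_a\ge1+\Lambda_a/M(a^-).$$
At level 1 this is an equality. If it holds for the children $c$ of $a$, then
$$H_a\ge\frac{M(a)}{M(a^-)}\prod_c\Big(1+\frac{\Lambda_c}{M(a)}\Big)\ge\frac{M(a)+\Lambda_a}{M(a^-)}\ge1+\frac{\Lambda_a}{M(a^-)}.$$
Multiplying over the children of the root yields $\Lambda_{\mathbf z}(y)\le M(\emptyset)\prod_{a\in\mathbf z}h(a)$.

*Step 2.* We claim that, at level $\ell$,
$$W(a)\le1+e^{\ell-1}m(a)/M(a^-).\tag{5}$$
At level 1 this is again an equality. For $\ell\ge2$, put $s=e^{\ell-2}m(a)/M(a^-)$. The induction hypothesis gives
$$\int q(a,v)(W(av)-1)\,dv\le\frac{e^{\ell-2}m(a)}{M(a)}=\min(s,1).$$
If $s\le1$, then $h(a)=1$ and $W(a)\le e^s\le1+es$. If $s>1$, then $h(a)=s$ and $W(a)\le es$. This proves Equation 5. At the root it gives $\log\zeta\le e^{L-1}\lambda(y)/M(\emptyset)=1$.

By Lemma 4 and the two steps, $\Lambda_{\mathbf z}(y)Q_q\le M(\emptyset)\zeta\,Q_{q'}\le e^L\lambda(y)Q_{q'}$. ∎

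**Proof of Theorem 6** A silence update on $(s,t)$ has normalizer
$$\zeta(t)=\mathbb E_{Q_q}\exp\Big(-\sum_k\int_s^t\Lambda_{\mathbf z}(\tau,k)\,d\tau\Big).$$
By Fubini's theorem, $\zeta$ is absolutely continuous and $\zeta'(t)=-\zeta(t)\sum_k\lambda(t,k)$ almost everywhere. Hence $\zeta(t)=\exp(-\sum_k\int_s^t\lambda(\tau,k)\,d\tau)$.

Now multiply the prior by the factors of $f(\mathbf x\mid\mathbf z)$ in time order. Applying Lemma 4 to each silence and Lemma 5 to each event gives Equation 2.

The value $\lambda(t,k)$ depends only on events before $t$. Generate a marked sequence successively with these hazards. Then $g$ is its density on the event that it has finitely many points in $[0,T]$, so $\int g\le1$.

If $f(\mathbf x)>0$, Equation 2 gives $e^{\Delta(\mathbf x)-Ln}\le g(\mathbf x)/f(\mathbf x)$. Integrating against $f$ proves the exponential bound. Jensen's and Markov's inequalities give the remaining claims. ∎

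**Proof of Corollary 7** Let $\mathcal F_{\ell+1}$ be the forest above layer $\ell$. Apply the chain rule from the top down. In term $\ell$, forget the parents of the events of layer $\ell$. Data processing gives
$$\Delta(\mathbf x)\ge\sum_{\ell=1}^L\mathbb E\Big[\mathrm{KL}\Big(P(d\mathbf z_\ell\mid\mathcal F_{\ell+1},\mathbf x)\,\Big\|\,\mathrm{Poisson}\big(\textstyle\sum_aq(a,\cdot)\big)\Big)\,\Big|\,\mathbf x\Big],$$
where $a$ runs over the lineages of level $\ell+1$ that are present.

Under the model, $(\mathbf z_\ell,\mathbf x)$ depends on $\mathcal F_{\ell+1}$ only through $\mathbf z_{\ell+1}$. The first argument is therefore $P(d\mathbf z_\ell\mid\mathbf z_{\ell+1},\dots,\mathbf z_L,\mathbf x)$. Replacing the second argument by the best Poisson law can only decrease the divergence. Taking expectations and using Equation 4 gives $\Gamma(\mathcal Q_\downarrow)\le\mathbb E\Delta\le L\,\mathbb En$.

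If $L\le2$, a lineage with hidden offspring has length at most one. The law of the layers under $Q_{\mathbf x}$ then already belongs to $\mathcal Q_{\rm NSP}$. ∎

## Appendix B. Orders Other Than Downward

**Lemma 14** *Let $Z$ be a point process with $\mathbb E|Z|<\infty$, and let $\rho$ be its conditional mean measure given a random element $Y$. Let $I_1,\dots,I_J$ be disjoint time intervals with counts $Z(I_i)$. Suppose that $G$ is an event of probability $\gamma>0$ and that, for constants $\alpha_i\ge0$,*
$$\mathbb E[(Z(I_i)-1)^+\mathbb 1_G\mid Y]\ge\alpha_i\,P(G\mid Y).$$
*Then, with $0\cdot\infty=0$,*
$$\mathbb E\,\mathrm{KL}\big(P(dZ\mid Y)\,\|\,\mathrm{Poisson}(\rho)\big)\ge\gamma\sum_i\alpha_i\log\frac{\gamma}{\mathbb EZ(I_i)}-\mathbb E|Z|.$$

**Proof** Let $r_i=\rho(I_i)$ and $F=\sum_i(Z(I_i)-1)^+\log^+(1/r_i)$. If $N$ is Poisson with mean $r\in(0,1)$, then
$$\mathbb E\,r^{-(N-1)^+}=e^{-r}(1+(e-1)r)\le e^r.$$
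Thus $\log\mathbb E_{\mathrm{Poisson}(\rho)}e^F\le\sum_ir_i$. By Equation 3, the expected divergence is at least $\mathbb EF-\mathbb E|Z|$. The hypothesis and Jensen's inequality conditional on $G$ give
$$\mathbb EF\ge\sum_i\alpha_i\,\mathbb E[\mathbb 1_G\log(1/r_i)]\ge\gamma\sum_i\alpha_i\log\frac{\gamma}{\mathbb Er_i}.$$
Finally, $\mathbb Er_i=\mathbb EZ(I_i)$. ∎

**Proof of Theorem 9** The kernels are causal, so the model is the restriction to $[0,T]$ of a Poisson process of untruncated trees rooted in $[0,T]$. Let $V$ be the size of a tree and $D$ the time from its root to its last event. A Poisson tree of finite depth has $\mathbb E_kV^2<\infty$. Given its shape and types, the displacements have bounded means and $D$ is at most their sum. Hence $\mathbb E_k[VD]<\infty$.

Below, $\varepsilon<1$ and $C$ depends only on the fixed network. Every layer has mean intensity at most $C\varepsilon$, and $\mathbb En=\nu\varepsilon T+O(\varepsilon)$.

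*Lower bound.* Fix $w>0$ and take $\lfloor T/w\rfloor$ disjoint intervals of length $w$ in $[0,T]$. At step $j$, the trees with
$$N_0=N_{\sigma_1}=\dots=N_{\sigma_{j-1}}=0$$
form a Poisson process independent of $Y_j$, because $Y_j$ is a function of the other trees. For each interval $I$, the quantity $(\mathbf z_{\sigma_j}(I)-1)^+$ is at least the sum of $(N_{\sigma_j}-1)^+$ over such trees contained in $I$. Lemma 14 therefore applies with $\gamma=1$ and
$$\alpha_i=\varepsilon\sum_k\mu_k\,\mathbb E_k\big[(w-D)^+(N_{\sigma_j}-1)^+;\;N_0=N_{\sigma_1}=\dots=N_{\sigma_{j-1}}=0\big].$$
Summing over $j$ in Equation 4 gives
$$\Gamma(\mathcal Q_\sigma)\ge\varepsilon\Big\lfloor\frac Tw\Big\rfloor\sum_k\mu_k\,\mathbb E_k[(w-D)^+R_\sigma]\,\log\frac1{C\varepsilon w}-C\varepsilon T.$$
Divide by $\varepsilon T\log(1/\varepsilon)$, take the lower limit, and then let $w\to\infty$. The result is at least $c_\sigma$.

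*Upper bound.* Let $\tilde f(\mathbf z\mid\mathbf x)$ be the density of the member of $\mathcal Q_\sigma$ whose intensity at step $j$, for each type, is
$$\varepsilon+\sum_{s\in Y_j}e^{-|t-s|}.$$
Here $s$ runs over all event times in $Y_j$. Let $f_0(\mathbf x)$ be the density of the Hawkes process with intensity $\varepsilon+\sum_{t_i<t}e^{-(t-t_i)}$ for each type. By the chain rule,
$$\Gamma(\mathcal Q_\sigma)\le\mathbb E\log\frac{f(\mathbf x,\mathbf z)}{f_0(\mathbf x)\tilde f(\mathbf z\mid\mathbf x)}.\tag{6}$$

For $\ell<L$, let $\lambda_\ell$ be the model intensity of layer $\ell$ given the layer above. Then $\mathbb E\sum_{v\in\mathbf z_\ell}\log\lambda_\ell(v)\le\int\mathbb E\lambda_\ell^2$. One tree contributes to $\lambda_\ell$ a function whose supremum and integral are at most $CV$. The variance formula for Poisson sums gives $\int\mathbb E\lambda_\ell^2\le C\varepsilon T$. Therefore
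$$\mathbb E\log f(\mathbf x,\mathbf z)\le-\mathbb E|\mathbf z_L|\log(1/\varepsilon)+C\varepsilon T.\tag{7}$$

In $-\log(f_0\tilde f)$, the integrated intensities have expectation at most $C\varepsilon T$. Call an observed event *anchored* if its tree has an earlier observed event. Call an event of layer $\sigma_j$ anchored if its tree has an event in $Y_j$. The negative log intensity is at most $D$ at an anchored event, and at most $\log(1/\varepsilon)$ at any other event. The anchored events thus contribute at most $C\varepsilon T$ in expectation.

A truncated tree has exactly $1+R_\sigma$ unanchored events, with $R_\sigma$ computed after truncation. Truncation changes $R_\sigma$ by at most $V$, and only if the root is within $D$ of $T$. Hence
$$-\mathbb E\log(f_0\tilde f)\le\big(\mathbb E|\mathbf z_L|+c_\sigma\varepsilon T+C\varepsilon\big)\log(1/\varepsilon)+C\varepsilon T.$$
Together with Equations 6 and 7, this gives the matching upper bound.

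*Positivity.* If $\sigma_1=L$, then $R_\sigma=0$ because $N_L=1$. If $\sigma_1<L$, then $\nu>0$ provides a chain of nonzero kernels reaching layer $\sigma_1$. With positive probability, a tree has two events in that layer and none below it, so $c_\sigma>0$. ∎

**Proof of Proposition 10** Some layer $\ell\in\{1,\dots,L-1\}$ is drawn before layer $\ell+1$. Let $Y$ be the information available when layer $\ell$ is drawn. It includes neither of these two layers.

Take $T=1$ and top rate 1. Let every kernel be $e^{-t}$, except that the kernel from $\ell+1$ to $\ell$ is $Je^{-Jt}$ for an integer $J$. Every layer has mean intensity at most 1. Let $G$ be the event that layer $\ell+2$ has an event in $[0,1/2]$, or the sure event if $\ell+1=L$. Its probability $\gamma>0$ does not depend on $J$.

Condition on the layers above $\ell+1$. The events of layer $\ell+1$, marked by their subtrees, are then Poisson. On $G$, their intensity on $(1/2,1]$ is at least $1/e$. Those with no descendants in layer $\ell-1$ are conditionally independent of $Y$.

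Split $(1/2,1]$ into $J$ equal intervals $I_i$. An event of layer $\ell+1$ in the first half of $I_i$ has exactly two children, both in $I_i$ and both childless, with probability at least $e^{-3}(1-e^{-1/4})^2/2$. So Lemma 14 applies to $\mathbf z_\ell$ with $\alpha_i=c/J$ for an absolute constant $c>0$. By Equation 4,
$$\Gamma(\mathcal Q_\sigma)\ge c\gamma\log(2\gamma J)-1\to\infty.\qquad\blacksquare$$

## Appendix C. Downward Neyman-Scott Processes

**Proof of Proposition 11** Let $T=1$ and let $B$ be large. Layer 3 has two types, and every other layer has one. The lower kernels are
$$\phi_{1\to0}=e^{-t},\qquad\phi_{2\to1}=e^{-Bt},\qquad\phi_{(3,1)\to2}=e^{-t},\qquad\phi_{(3,2)\to2}=Be^{-t}.$$
If $L=3$, the top rates are $1$ and $1/B$. If $L>3$, the top rate is 1, the kernels from layer 4 to the two types are $e^{-t}$ and $e^{-t}/B$, and all higher kernels are $e^{-t}$.

The mean intensity of layer 2 is at most 2, so $\mathbb En\le\mathbb E|\mathbf z_1|\le2/B$. Below, $c$ denotes positive constants depending only on $L$. Let $A_i$ be the event that layer 3 consists of a single event, of type $i$ and before time $1/3$. Then $P(A_1)\ge c$ and $P(A_2)\ge c/B$.

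Put $I=[1/3,1/2]$. For $y\in[3/4,1]$ and $B\ge4$,
$$c\,\frac{\mathbf z_2(I)}{B}\,e^{-|\mathbf z_2|/B}\le f(\{y\}\mid\mathbf z_2)\le\frac{|\mathbf z_2|}{B}.\tag{8}$$
The upper bound follows from $f(\{y\}\mid\mathbf z)\le\Lambda_{\mathbf z}(y)$. For the lower bound, keep only the outcomes in which $\mathbf z_1$ is one event, within $1/B$ of a parent in $I$.

Fix $Q\in\mathcal Q_{\rm NSP}$ and $\mathbf x=\{y\}$ with $y\in[3/4,1]$. Under $Q$, layer 1 has intensity $\rho=b+\sum_{v\in\mathbf z_2}q(v,\cdot)$. Write $\bar b$ and $\bar q(v)$ for the integrals of $b$ and $q(v,\cdot)$. For $\theta>1$, define
$$\psi(w)=\begin{cases}\log\theta&\text{if }\mathbf z_2=\{v\},\ v\in I,\ v<w\le v+1/B,\\-1&\text{if }|\mathbf z_2|\ge2,\\0&\text{otherwise.}\end{cases}$$
The chain rule and Equation 3 give
$$\mathrm{KL}\big(P(\cdot\mid\mathbf x)\,\|\,Q(\cdot\mid\mathbf x)\big)\ge\mathbb E\Big[\sum_{w\in\mathbf z_1}\psi(w)\,\Big|\,\mathbf x\Big]-\mathbb E\Big[\int(e^\psi-1)\rho\,\Big|\,\mathbf x\Big].\tag{9}$$
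We may assume $\mathbb E[\int\rho\mid\mathbf x]<\infty$, since otherwise the same inequality with $\psi\equiv-1$ makes the divergence infinite.

Multiply the last expectation in Equation 9 by $f(\mathbf x)$. It becomes an expectation under the prior, weighted by $f(\{y\}\mid\mathbf z_2)$. Let $U=\bar b/B+\int_I\bar q(v)\,dv$. By Equation 8, the positive part is at most
$$\frac{2\theta}{B}\int_I\Big(\int_v^{v+1/B}b+\bar q(v)\Big)dv\le\frac{2\theta}{B}\,U.$$

For the negative part, condition on a realization of layer 3 in $A_2$. Then $\mathbf z_2$ is Poisson with total mean at most $B$ and intensity at least $B/e$ on $I$. For large $B$, with probability at least $1/2$,
$$\mathbf z_2(I)\ge B/20\ge2\quad\text{and}\quad|\mathbf z_2|\le2B.$$
On this event, the lower bound in Equation 8 is at least $c$, both for $\mathbf z_2$ and for $\mathbf z_2\cup\{v\}$. By the Mecke formula, the negative part has magnitude at least
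$$P(A_2)\Big(c\,\bar b+cB\int_I\bar q(v)\,dv\Big)\ge c_0U$$
for some $c_0>0$ depending only on $L$. With $\theta=c_0B/2$, the last expectation in Equation 9 is nonpositive.

It remains to average Equation 9 over these $\mathbf x$. Given $A_1$, with probability at least $c/B$, we have $\mathbf z_2=\{v\}$ with $v\in I$, $\mathbf z_1=\{w\}$ with $v<w\le v+1/B$, and $\mathbf x=\{y\}$ with $y\ge3/4$. The negative values of $\psi$ cost at most $\mathbb E|\mathbf z_1|$. Hence
$$\Gamma(\mathcal Q_{\rm NSP})\ge\frac{c\log(c_0B/2)-2}{B}.$$
Since $\mathbb En\le2/B$, the ratio diverges. ∎

## Appendix D. Sharpness

**Proof of Proposition 12** Let $T=1$ and $p\to0$. Take top rate $\mu=\nu p^{-L}$, and let every kernel be $p\beta e^{-\beta t}$ with $\beta=p^{-L-2}$. Put $w=p^{L+1}$. Let $A$ be the event that the windows $(t_i-w,t_i]$ are disjoint and each contains exactly one event of each hidden layer.

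A Poisson count equals one with probability at most $1/e$. In either family, each layer is Poisson given everything drawn earlier, so $Q(A\mid\mathbf x)\le e^{-Ln}$. Equation 3 with $F=Ln\mathbb 1_A$ gives
$$\Gamma\ge L\,\mathbb E[n\mathbb 1_A]-\log2.$$

Without truncation at $T$, the mean number of events in layer 0 is $\nu$. Truncation removes at most $\nu L/\beta$ in expectation, so $\mathbb En\to\nu$.

Apply the Mecke formula in each layer of the untruncated process. Seen from a typical event of layer 0, the process consists of:

- that event and its $L$ ancestors, separated by independent exponential times of rate $\beta$;
- independent extra descendants of each ancestor;
- an independent copy of the whole process.

The ancestors fail to fit in the event's window with probability at most $L/(\beta w)=Lp$. The extra descendants have mean number at most $L^2p$. The independent copy has at most $(L+1)\mu w=(L+1)\nu p$ expected events in the window. Thus $P(A^c)=O(p)$.

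The same description gives $\mathbb E[n(n-1)]\le\nu(\nu+Lp)$. By the Cauchy–Schwarz inequality, $\mathbb E[n\mathbb 1_A]\to\nu$. ∎

Letting $\nu\to\infty$ gives $\kappa_L(\mathcal Q_{\rm NSP})\ge\kappa_L(\mathcal Q_\downarrow)\ge L$, which completes the proof of Theorem 3.

**Proof of Proposition 13** We use the sphere construction of Behrend (1946). Let $w$ be a large integer, $r=\lfloor\log w\rfloor$, and $m=rw$. The observed types form the set
$$\mathcal V=\{*\}\cup\big(\{1,\dots,r\}\times\{1,\dots,m+w\}\big).$$
Take $T=1$, and let $\mathbf x$ have one event of each type, at distinct times in $(1/2,1)$. Then $n=r(r+1)w+1$.

By the pigeonhole principle, there is a set $\mathcal S\subseteq\{0\}\times\{0,\dots,w\}^{r-1}$ of vectors of equal Euclidean norm with $|\mathcal S|\ge(w+1)^{r-1}/(rw^2+1)$. For $k\in\mathcal S$, define
$$E_{k,j}=\{(i,j+k_i):1\le i\le r\}\quad(1\le j\le m),\qquad E_{k,0}=\mathcal V\setminus\bigcup_{j=1}^mE_{k,j}.$$

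The only partitions of $\mathcal V$ into these sets are $\pi_k=\{E_{k,0},\dots,E_{k,m}\}$. Indeed, exactly one part contains $*$, say $E_{k,0}$. Row $i=1$ forces the other parts to be $E_{k^1,1},\dots,E_{k^m,m}$ for some $k^j\in\mathcal S$. Summing the second coordinates in each row gives $\sum_jk^j=mk$. Strict convexity then forces $k^j=k$ for all $j$.

Create one hidden type for each set $E$, connected with kernel $e^{-t}$ to the observed types in $E$ and to no others. Give it rate $\eta^{|E|}/c_E$, where
$$c_E=\int_0^1\exp\Big(-\int_{S_0}\phi((t,E),y)\,dy\Big)\prod_{x_i\text{ of type in }E}\phi((t,E),x_i)\,dt>0.$$
Apart from a common factor, each $\pi_k$ has posterior weight $\eta^n$. Every other vector of hidden type counts with positive weight covers $\mathcal V$ with overlap, and so carries a higher power of $\eta$. The sum of these weights converges at $\eta=1$, even when each is multiplied by the number of hidden events.

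Hence, as $\eta\to0$, the posterior probability of the event $A$ that the hidden types form some $\pi_k$ tends to 1. The posterior mean count of each type tends to $1/|\mathcal S|$. The best Poisson law $Q$ has the same means, so
$$\limsup_{\eta\to0}Q(A)\le|\mathcal S|\cdot|\mathcal S|^{-(m+1)}=|\mathcal S|^{-m}.$$
Equation 3 with $F=m\log|\mathcal S|\,\mathbb 1_A$ now shows that, for small enough $\eta$, the divergence is at least
$$m\log|\mathcal S|-1\ge(1-o(1))\,r^2w\log w=(1-o(1))\,n\log n.\qquad\blacksquare$$
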